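# ELLIPSOIDS, BASELINES AND THE WEDGED-IN CONDITION IN NONNEGATIVE-SCORE PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nonnegative-score components are unique exactly when their support is wedged in the positive orthant. A ball in three dimensions never is. We ask which other shapes share this defect when a bounded random $p$-vector is modelled as $Y=a+\mathbf AX$, with the baseline $a$ free. For $p=3$, the convex hull of the support can be wedged in, for some baseline and covariance matrix, if and only if it is not an ellipsoid. If it is not an ellipsoid and has an analytic support function, then for every covariance matrix the nearest feasible baseline in almost every direction gives finitely many solutions. For almost every covariance matrix and direction it gives exactly one. The main tool applies to all convex bodies in all dimensions $p\ge3$: the vertices of the circumscribed orthants form a set with empty interior only if the body is an ellipsoid. This strengthens Blaschke's converse to Monge's theorem. Three counterexamples mark the limits of the three-dimensional results.

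*Key words and phrases:* Convex body, ellipsoid, identifiability, Monge sphere, principal component analysis, rotation, support function.

## 1. Introduction and Summary

Nonnegative-score principal component analysis, or NSPCA, writes a random $p$-vector as $Y=\mathbf AX$, where $X$ has identity covariance matrix and takes values in the positive orthant $\mathcal Q$. Bajorski, Hall and Rubinstein (2013), who introduced the method, proved that $X$ is unique up to permutation if and only if it is *wedged in* $\mathcal Q$. This means that every orthogonal transformation other than a permutation moves part of its support out of $\mathcal Q$. They illustrated failure of the condition with a sphere resting in the corner of the three-dimensional orthant. They noted that it meets each wall in a single point, and contrasted it with sets having flat areas of contact.

Is it the scarcity of contacts that defeats the sphere, or its shape? The question has a statistical meaning. Unlike classic principal components, nonnegative scores depend on the level from which the data are measured. That level is often not dictated by the problem, as when an image contains an unknown constant background. It is then natural to use the model

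$$Y=a+\mathbf AX, \tag{1.1}$$

and to ask whether the baseline $a$ can be chosen so that $X$ exists and is unique. In independent component analysis the obstruction to uniqueness is Gaussianity (Comon (1994)). We seek its counterpart for NSPCA.

Earlier work on uniqueness takes the position of the support as given. Sufficient conditions include independence with well-groundedness (Plumbley (2002)), and scattering conditions, under which the data surround a cone or ellipsoid inscribed in $\mathcal Q$ (Huang, Sidiropoulos and Swami (2014); Dorrell, Latham and Whittington (2026)). Krone and Kubjas (2021) treat finite sets by rigidity theory. The closest work on shape is classical. Monge's theorem says that the vertices of all orthants circumscribed about an ellipsoid lie on a sphere. Blaschke (1916) proved that in three dimensions no other convex body has this property; see Burger and Schneider (1993) for higher dimensions and stability. That converse assumes in advance that the vertices lie on a sphere. Our problem requires a converse for an arbitrary, unknown surface, and we know of no earlier proof of one.

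We make the following contributions, all of which concern identifiability.

(1) For $p=3$, a convex support can be wedged in, for some baseline and covariance matrix, if and only if it is not an ellipsoid. (See Section 2.2.)

(2) For every $p\ge3$, and without smoothness or symmetry assumptions, the vertices of the orthants circumscribed about a convex body have empty interior if and only if the body is an ellipsoid. (See Section 3.1.)

(3) For $p=3$ and a non-ellipsoid with analytic support function, the nearest feasible baseline in almost every direction leaves finitely many solutions, whatever the covariance matrix. For almost every covariance matrix and direction it leaves one, although the support meets each wall in a single point. Weaker versions hold for all $p\ge 3$. (See Section 3.2.)

(4) Result (1) fails for every $p\ge4$. In (3), finiteness can fail for infinitely differentiable support functions, and uniqueness can fail at every baseline for an exceptional covariance matrix. (See Section 4.)

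## 2. Modelling Nonnegative Scores with a Baseline

### 2.1. Definitions and elementary properties

Throughout, $p\ge3$ and $Y$ is bounded, with nonsingular covariance matrix $\mathbf\Sigma$. The convex hull $K$ of its support is then a convex body, that is, a compact convex set with interior points. We place the origin at an interior point, for example at $E(Y)$. For $u\neq0$, write

$$h(u)=\max_{y\in K}u\cdot y,\qquad F(u)=\{y\in K:u\cdot y=h(u)\}.$$

The support function $h$ is positive. It is differentiable at $u$ exactly when $F(u)$ is a single point, and that point is $x(u)=\nabla h(u)$. Standard facts of this kind can be found in Schneider (2014).

Let $u_1,\dots,u_p$ be the rows of $-\mathbf A^{-1}$, so that $X^{(j)}=u_j\cdot(a-Y)$ in (1.1). Then $X$ is nonnegative with identity covariance matrix if and only if

$$\sum_{j=1}^p u_ju_j^{\mathrm T}=\mathbf\Sigma^{-1},\qquad h(u_j)\le a\cdot u_j\quad(1\le j\le p). \tag{2.1}$$

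**Definition.** *Solutions.* A tuple satisfying (2.1) is a solution at $a$, and $a$ is feasible if there is one. A solution is grounded if all $p$ inequalities are equalities, and strict if none is. We say that $K$ is wedged in at $(a,\mathbf\Sigma)$ if there is exactly one solution up to order.

The last condition is the wedged-in condition for $X$. A solution is grounded when each $X^{(j)}$, taken separately, is well grounded in the sense of Plumbley (2002).

Multiplying $\mathbf\Sigma$ by a positive scalar only rescales the solutions. Up to such a scalar every pair $(K,\mathbf\Sigma)$ occurs: give small weight to the uniform distribution on $K$, and the rest to a suitable distribution near the origin. We therefore treat $K$ and $\mathbf\Sigma$ as separate parameters.

For fixed $\mathbf\Sigma$, a linear change of coordinates gives $\mathbf\Sigma=\mathbf I$. Solutions are then orthonormal frames $u\in O(p)$, and $u$ is a grounded solution at $a$ exactly when $a$ equals

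$$\Phi(u)=\sum_{j=1}^p h(u_j)\,u_j .$$

This is the vertex of the circumscribed orthant with outer normals $u_1,\dots,u_p$.

**Definition.** *Critical baseline.* For a unit vector $e$, let $t(\mathbf\Sigma,e)$ be the least $t>0$ for which $te$ is feasible. The critical baseline in direction $e$ is $t(\mathbf\Sigma,e)\,e$.

The least value exists by compactness, since a frame with every $e\cdot u_j>0$ is a solution for large $t$. We use two simple properties.

(P1) *A feasible baseline that is not critical has a strict solution, and hence infinitely many solutions.* Any solution at the critical baseline in the same direction will serve.

(P2) *Every solution at a critical baseline is grounded.* Take $\mathbf\Sigma=\mathbf I$ and suppose that $h(u_1)<a\cdot u_1$. Since $h$ is subadditive, a small rotation of $u_j$ towards $u_1$, in their common plane, makes the $j$th inequality strict and keeps the first strict. Doing this for each $j$ gives a strict solution, which contradicts the minimality of $t$.

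### 2.2. Supports that can be wedged in

Put $d_p=(p-1)(p-2)/2$. The behaviour of the sphere extends to all ellipsoids, by the classical argument behind Monge's theorem.

**Proposition 1.** *If $K$ is an ellipsoid then, for every $a$ and $\mathbf\Sigma$, each solution lies on a $d_p$-dimensional manifold of solutions. In particular, $K$ is never wedged in.*

In three dimensions there is a converse. Proofs are given in Section 5.

**Theorem 1.** *A convex body $K\subset\mathbb R^3$ is wedged in at some $(a,\mathbf\Sigma)$ if and only if it is not an ellipsoid.*

## 3. Properties of Solutions at Critical Baselines

Theorem 1 chooses the covariance matrix to suit the support. In practice $\mathbf\Sigma$ is given and only $a$ can be chosen, and the problem is then harder.

### 3.1. A characterisation of ellipsoids

When $p=3$, frames have three parameters and critical baselines have two. If each critical baseline had a curve of solutions, one would expect $\Phi$ to collapse an open set of frames onto a surface. The next theorem shows that only for an ellipsoid can $\Phi$ collapse all frames in this way.

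**Theorem 2.** *Let $K\subset\mathbb R^p$ be any convex body, with $p\ge3$, and fix $\mathbf\Sigma$. The following are equivalent.*

(i) *$K$ is an ellipsoid.*

(ii) *The set of baselines having a grounded solution has empty interior.*

(iii) *No baseline has both a grounded and a strict solution.*

For $\mathbf\Sigma=\mathbf I$, the set in (ii) consists of the vertices of the circumscribed orthants. By (iii), every non-ellipsoid can be placed in $\mathcal Q$ so that it touches all the walls, and yet can be lifted off them all by an orthogonal transformation fixing the corner.

### 3.2. Supports with analytic support function

Call $K$ *analytic* if $h$ is real-analytic away from the origin. This holds, for example, when the boundary of $K$ is analytic with positive Gaussian curvature. Each $F(u)$ is then a single point.

**Definition.** *Quadric contact.* For $a\notin K$ and a symmetric matrix $\mathbf M$, let $\Gamma(\mathbf M,a)$ be the set of $v\ne0$ such that $h(v)=a\cdot v$ and $\mathbf Mv$ is a positive multiple of $x(v)-a$. An analytic body has quadric contact from $a$ if $\Gamma(\mathbf M,a)$ contains infinitely many rays for some $\mathbf M$.

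For nonsingular $\mathbf M$, this says that the cone $(y-a)^{\mathrm T}\mathbf M^{-1}(y-a)=0$ is tangent to $K$ at infinitely many points.

**Theorem 3.** *Let $K\subset\mathbb R^p$ be analytic and not an ellipsoid, with $p\ge3$.*

(a) *For every $\mathbf\Sigma$ and almost every $e$, the set of solutions at the critical baseline has dimension at most $d_p-1$.*

(b) *Either $K$ is wedged in at the critical baseline for almost every $(\mathbf\Sigma,e)$, or it has quadric contact from every point of some nonempty open set.*

Thus, among analytic supports, ellipsoids alone retain $d_p$ dimensions of ambiguity at every feasible baseline. In three dimensions the second alternative in (b) cannot occur.

**Theorem 4.** *Let $K\subset\mathbb R^3$ be analytic and not an ellipsoid.*

(a) *For every $\mathbf\Sigma$ and almost every $e$, there are finitely many solutions at the critical baseline.*

(b) *For almost every $(\mathbf\Sigma,e)$, $K$ is wedged in at the critical baseline.*

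These positions have only three contacts. Three linear inequalities cannot force three rotation parameters to vanish, so the uniqueness in Theorem 4 cannot be detected by first-order rigidity criteria.

## 4. Examples

### 4.1. Theorem 4(a) fails for smooth supports

Take $p=3$, $\mathbf\Sigma=\mathbf I$ and $h=1+\epsilon\psi$ on the unit sphere. Here $\psi\ge0$ is a nonzero $C^\infty$ function whose support has diameter less than $(2/3)^{1/2}$. For small $\epsilon>0$ this defines a smooth, positively curved non-ellipsoid.

A feasible $a$ has $\|a\|^2\ge3$. Hence a frame whose sum points along $a$ has $a\cdot u_j\ge1$, and is a solution if it avoids the support of $\psi$. Turning such a frame through $\pi/3$ about $a$ gives vectors at distance at least $(2/3)^{1/2}$ from all three original vectors. One of the two frames therefore avoids the support of $\psi$, as do its small rotations about $a$. So every feasible baseline has infinitely many solutions.

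### 4.2. Theorem 1 fails for $p\ge4$

Let $K$ be the convex hull of an ellipsoid $E$ and a point $z\notin E$. We show that no solution is isolated, for any $(a,\mathbf\Sigma)$. We may take $\mathbf\Sigma=\mathbf I$.

Given a solution $u$, put $\zeta(v)=(a-z)\cdot v$. A frame is a solution for $K$ when it is one for $E$ and $\zeta\geq0$ on its members. Since $p\ge4$, we can renumber so that either $\zeta$ vanishes at $u_1,u_2,u_3$, or $\zeta(u_2),\zeta(u_3)>0$. We move only $u_1,u_2,u_3$, within their span.

On this span, the form $q_0$ that Section 5.1 associates with $E$ has zero diagonal and positive off-diagonal entries. Its null cone is therefore elliptic, with $u_1,u_2,u_3$ on one nappe. If $v_1$ is a unit null vector near $u_1$, the restriction of $q_0$ to $v_1^\perp$ is nonzero and has trace zero. It thus has orthonormal null vectors $v_2,v_3$ near $u_2,u_3$, and the new frame is a solution for $E$.

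In the first case $\zeta$ vanishes on the span, and we are done. In the second, the rays of the nappe on which $\zeta\ge0$ form a nondegenerate arc, or the whole nappe, containing $u_1$. We take $v_1$ there.

### 4.3. Theorem 4(b) does not extend to every covariance matrix

Take $p=3$, $\mathbf\Sigma=\mathbf I$ and a unit vector $n$. On the unit sphere let $h(u)^2=1+\epsilon\gamma(n\cdot u)$, where

$$\gamma(0)=0,\qquad \gamma'(z)=z^7+\beta z^5+\alpha z^3 .$$

For bounded $\alpha,\beta$ and small $\epsilon>0$ this gives an analytic body of revolution that is not an ellipsoid. We choose $\alpha,\beta$ so that it is wedged in at no baseline.

For a frame $u$, the vector $z=(n\cdot u_j)_j$ is an arbitrary point of the unit sphere. We have $\|\Phi(u)\|^2=3+\epsilon L(z)$, where $L=\sum_j\gamma(z_j)$. The cosine of the angle between $\Phi(u)$ and $n$ is

$$\chi(z)=(3+\epsilon L)^{-1/2}\sum_j z_j\{1+\epsilon\gamma(z_j)\}^{1/2}.$$

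Suppose that $u$ is the unique solution at $a$. By (P1), (P2) and rotational symmetry, $a=\Phi(u)$ and $z$ minimises $L$ on its level set of $\chi$. Uniqueness forces $a$ to be off the axis. It also forces the reflection in the plane of $a$ and $n$ to transpose two of the $u_j$. After renumbering, $z=(x,x,y)$, and $x\ne y$ because $a$ is off the axis. It suffices to make every such point a strict local maximum of $L$ on its level curve.

The Jacobian of $(L,\chi)$ on the sphere is antisymmetric in $z$. It therefore equals $\Xi(z)\prod_{i<j}(z_i-z_j)$, where $\Xi$ is symmetric, odd, and analytic in $(z,\alpha,\beta,\epsilon)$. At $\epsilon=0$, $\Xi$ is a constant multiple of the second divided difference of $\gamma'$. On the great circle $z=(x,x,y)$ that difference is

$$H_5+\beta rH_3+\alpha r^2H_1,\qquad H_k=\sum_{i=0}^k(i+1)x^iy^{k-i},\quad r=2x^2+y^2=1 .$$

For $(\alpha,\beta)=(-7/3,7/5)$ it equals $(y-x)^3(22x^2+5xy+y^2)/15$.

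Let $s$ be arc length on this circle. By symmetry, $\Xi_s=\chi_s=0$ where $x=y$, for all parameter values. At $\epsilon=0$ the two further conditions $\Xi=\Xi_{ss}=0$ there are nonsingular in $(\alpha,\beta)$. Indeed, at $x=y=1$ the polynomials $rH_3$ and $r^2H_1$ have values $30,27$ and second $x$-derivatives $290,264$, and $30\cdot264\ne27\cdot290$. The implicit function theorem gives $\alpha(\epsilon),\beta(\epsilon)$ for which both conditions persist. Then $\Xi/(y-x)^3$ and $\chi_s/(y-x)$ are continuous in $(s,\epsilon)$, and the latter has no zeros for small $\epsilon$.

Parameterise the level curve of $\chi$ through $(x,x,y)$ by $\tau=(z_1-z_2)/2$. At $\tau=0$ we have $dL/d\tau=0$, and $d^2L/d\tau^2$ is a constant multiple of $(y-x)^2\,\Xi/\chi_s$. Thus $(y-x)^{-4}d^2L/d\tau^2$ is continuous in $(s,\epsilon)$. At $\epsilon=0$, direct expansion shows that $d^2L/d\tau^2$ is $2(x-y)$ times the divided difference, so this continuous function equals

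$$-\tfrac2{15}(22x^2+5xy+y^2)<0 .$$

By compactness it remains negative for small $\epsilon$, as required.

## 5. Appendices

We use the fact that a convex body is an ellipsoid if all its two-dimensional orthogonal projections are ellipses. In that case the odd part of $h$ is linear, and the even part is a norm obeying the parallelogram law.

### 5.1. Proof of Proposition 1

Take $\mathbf\Sigma=\mathbf I$ and move the origin to the centre of $K$, so that $h(v)^2=v^{\mathrm T}\mathbf Vv$. Given a solution $u$, define

$$q(v)=(a\cdot v)^2-v^{\mathrm T}\mathbf Vv,\qquad q_0(v)=q(v)-\sum_jq(u_j)(u_j\cdot v)^2\le q(v).$$

In the basis $u$, the form $q_0$ has zero diagonal. Its other entries satisfy $q_{ij}\ge h(u_i)h(u_j)-u_i^{\mathrm T}\mathbf Vu_j>0$.

The map $v\mapsto(q_0(v_j))_j$ sends $O(p)$ into the hyperplane of vectors with sum zero. Rotation of $u$ in the $(i,j)$ plane changes coordinates $i$ and $j$ at rates $2q_{ij}$ and $-2q_{ij}$, so the map is a submersion at $u$. Its zero set near $u$ is a manifold of dimension $p(p-1)/2-(p-1)=d_p$. On it $q(v_j)\ge0$ and $a\cdot v_j>0$, so it consists of solutions. ∎

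### 5.2. Proof of Theorem 1

Ellipsoids are excluded by Proposition 1. For the converse we certify uniqueness by nonnegative quadratic forms, a familiar device for completely positive matrices (see Shaked-Monderer (2020)).

Let $K^\circ=\{v:h(v)\le1\}$. For $a\notin K$, the set $\{v:h(v)\le a\cdot v\}$ is the cone over the planar convex body $S_a=K^\circ\cap\{v:a\cdot v=1\}$. Suppose that every $S_a$ were an ellipse. Letting $a\to\infty$ along rays would show that every section of $K^\circ$ through the origin is an ellipse. By polarity so would be every plane projection of $K$, and $K$ would be an ellipsoid. We may therefore fix $a$ such that $S_a$ is not an ellipse.

Let $E$ be the ellipse of least area containing $S_a$. The closed set $\Lambda=S_a\cap\partial E$ has at least three points (John (1948)) and is not all of $\partial E$. Let $u_1,u_2$ be the endpoints of a component of $\partial E\setminus\Lambda$, and let $u_3$ be another point of $\Lambda$. These vectors are linearly independent. Put $\mathbf\Sigma^{-1}=\sum_ju_ju_j^{\mathrm T}$, so that $u$ is a solution.

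If $v$ is any solution, then $\sum_j q(v_j)=\sum_jq(u_j)$ for every quadratic form $q$. First take $q$ positive inside $E$ and zero on $\partial E$. This shows that each $v_j$ is a positive multiple of a point of $\Lambda$.

Next take $q=\ell\ell'$. Here $\ell$ is a linear form vanishing at $u_1,u_2$ and positive on the rest of $\Lambda$, and $\ell'$ is a linear form vanishing at $u_3$ and positive on the rest of $E$. This shows that each $v_j$ is a positive multiple of some $u_k$. The first part of (2.1) now makes $v$ a permutation of $u$. ∎

### 5.3. Three lemmas on Ceva's relation

Given vectors $u_j$ and points $x_j\in F(u_j)$, write $m_{jk}=h(u_k)-x_j\cdot u_k\ge0$. Say that $K$ has *property* (C) if, for every orthonormal triple $u_1,u_2,u_3$, the points $x_j$ can be chosen so that

$$m_{12}m_{23}m_{31}=m_{21}m_{32}m_{13}. \tag{5.1}$$

This is Ceva's relation, the classical condition for a conic to touch the sides of a triangle at three given points.

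**Lemma 1.** *Let $u\in O(p)$, and let $h$ be differentiable at each $u_j$. If the derivative of $\Phi$ at $u$ is not surjective, then (5.1) holds for every three of the $u_j$.*

**Proof.** Under the rotation $\dot u_i=u_j$, $\dot u_j=-u_i$, we have $\dot\Phi=m_{ji}u_j-m_{ij}u_i$. A nonzero vector $\sum_j\lambda_ju_j$ orthogonal to all these derivatives satisfies $\lambda_im_{ij}=\lambda_jm_{ji}$.

Now $m_{ij}=0$ if and only if $x_i=x_j$. If all the $x_j$ coincide, (5.1) is trivial. Otherwise the graph of pairs with $x_i\ne x_j$ is connected, so no $\lambda_j$ vanishes. Multiplying the relations around a triangle gives (5.1). ∎

The next lemma deals with edges and corners. It is not needed for bodies with smooth boundary.

**Lemma 2.** *Let $K\subset\mathbb R^3$ have property* (C). *Only countably many unit vectors $w$ belong to an orthonormal triple $(u,v,w)$ with $F(u)\cap F(v)\ne\emptyset$.*

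**Proof.** For $x\in K$, let $N(x,w)$ be the set of unit vectors $u\perp w$ with $x\in F(u)$. It is empty or a closed arc of length less than $\pi$. Call it *long* if its length is at least $\pi/2$. We must show that long arcs occur for only countably many $w$.

If $u$ is interior to the arc, it is a positive combination of the endpoints $v,v'$, and $F(u)=F(v)\cap F(v')$. All points of $F(u)$ then have the same projection along $w$ as $x$.

*Step 1: if $v$ is an endpoint of a long arc $N(x,w)$, then $F(v)$ meets both $F(w)$ and $F(-w)$.*

In the plane $w^\perp$, let $u_2$ lie outside the arc at a small angle $\delta$ from $v$, and let $u_1\perp u_2$ lie in the interior of the arc. Thus $v=u_1\sin\delta+u_2\cos\delta$. Put $u_3=w$ and choose $x_1,x_2,x_3$ satisfying (5.1).

As $x_1$ and $x$ have the same projection, $x_1\in F(v)$ and $m_{12}>0$. Hence

$$0\le(x_1-x_2)\cdot v=m_{21}\sin\delta-m_{12}\cos\delta .$$

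By (5.1), $m_{32}m_{13}\le(\operatorname{diam}K)^2\tan\delta$. Let $\delta\to0$ along a sequence for which $x_1\in F(v)$ and $x_3\in F(w)$ converge. One of the two limits lies in $F(v)\cap F(w)$. The same argument applies to $-w$.

*Step 2: for such $v$, the face $F(v)$ is two-dimensional.*

It is not a point, since $F(w)$ and $F(-w)$ are disjoint. Suppose that it is a segment $[y,y']$, and put $J=N(y,v)\cap\{-N(y',v)\}$. For a unit vector $s\perp v$, the segment meets both $F(s)$ and $F(-s)$ exactly when $s\in J\cup-J$. So $J$ is a nonempty closed arc, disjoint from $-J$.

Let $s\in J$. The arc $N(y,v\times s)$ contains $v$ and $s$, so it is long. Moreover $v$ is an endpoint, because $(y-y')\cdot s>0$ shows that $y$ and $y'$ have different projections along $v\times s$. By Step 1, $v\times s\in J\cup-J$.

The quarter turn about $v$ thus maps the connected set $J$ into $J$ or into $-J$. In either case its square maps $J$ into $J$. But its square is $s\mapsto-s$, a contradiction.

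Finally, $K$ has only countably many two-dimensional faces, and the endpoints of a long arc determine $w$ up to sign. ∎

**Lemma 3.** *A convex body in $\mathbb R^p$, $p\ge3$, with property* (C) *is an ellipsoid.*

**Proof.** Property (C) passes to three-dimensional orthogonal projections, so we may take $p=3$. We attach a point $c$ to almost every circumscribed box, and show that $c$ does not depend on the box.

Put $u_{-j}=-u_j$, and let $\alpha,\beta$ range over $\pm1,\pm2,\pm3$. Let $\mathcal U\subset SO(3)$ be the open set of frames for which the six faces $F(u_\alpha)$ are disjoint. By Lemma 2 its complement lies in countably many circles, and so has zero two-dimensional Hausdorff measure. Hence $\mathcal U$ is connected and has full measure.

Let $W(v)=h(v)+h(-v)$ be the support function of $K-K$, and put $W_j=W(u_j)$. For $u\in\mathcal U$ and any $g_j\in F(u_j)-F(-u_j)$, define, for $l\ne j$,

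$$g_{jl}=g_j\cdot u_l,\qquad P_{jl}=W_ju_l+g_{jl}u_j,\qquad \Delta_{jl}=W_jW_l-g_{jl}g_{lj}.$$

Disjointness of the faces gives $|g_{jl}|<W_l$. Therefore

$$\Delta_{jl}>0, \tag{5.2}$$

and by compactness $\Delta_{jl}$ is bounded away from zero on compact subsets of $\mathcal U$.

*Step 1: construction of $c$.* At almost every $u\in\mathcal U$, $h$ is differentiable at all six $u_\alpha$. Then $m_{\alpha\beta}>0$ for $\alpha\ne\pm\beta$. Regard $\log(m_{\alpha\beta}/m_{\beta\alpha})$ as an antisymmetric function on the edges of the octahedron with vertices $u_\alpha$. By (5.1) it sums to zero around each face, and hence around each cycle. So there are $\lambda_\alpha>0$ with

$$\lambda_\alpha m_{\alpha\beta}=\lambda_\beta m_{\beta\alpha}\qquad(\alpha\ne\pm\beta).$$

Summing over $\alpha=\pm i$ and $\beta=\pm j$ gives $(\lambda_i+\lambda_{-i})W_j=(\lambda_j+\lambda_{-j})W_i$. We can therefore rescale so that $\lambda_j+\lambda_{-j}=W_j$ for each $j$. There is then a unique point $c=c(u)$ with $\lambda_\alpha=h(u_\alpha)-c\cdot u_\alpha$ for all $\alpha$. Since $m_{\alpha\beta}=\lambda_\beta-(x_\alpha-c)\cdot u_\beta$, we obtain

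$$\lambda_\alpha(x_\alpha-c)\cdot u_\beta=\lambda_\beta(x_\beta-c)\cdot u_\alpha . \tag{5.3}$$

Add the cases $\alpha=j$ and $\alpha=-j$ of (5.3), with $\beta=l$. With $g_j=x_j-x_{-j}=\nabla W(u_j)$, the result is

$$c\cdot P_{jl}=\{h(u_j)x_j+h(-u_j)x_{-j}\}\cdot u_l . \tag{5.4}$$

Define Lipschitz functions on $SO(3)$ by $y_j=W(u_j)u_j$ and $\phi_j=\frac12\{h(u_j)^2-h(-u_j)^2\}$. Then (5.4) says that, almost everywhere,

$$c\cdot dy_j=d\phi_j\qquad(j=1,2,3). \tag{5.5}$$

*Step 2: $c$ has locally bounded variation on $\mathcal U$.* In a coordinate chart, $h(u_\alpha)$ is a supremum of smooth functions with uniformly bounded second derivatives. It is thus locally a convex function minus a quadratic, and its first derivatives are locally bounded and of locally bounded variation (Evans and Gariepy (1992, Sec. 6.3)). This applies to the quantities $x_{\pm j}\cdot u_l$, which are derivatives along smooth vector fields.

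Cases $(j,l)$ and $(l,j)$ of (5.4) form a linear system for $c\cdot u_l$ and $c\cdot u_j$, with determinant $\Delta_{jl}$. By (5.2) and Cramer's rule, $c$ has locally bounded variation.

*Step 3: $c$ is constant.* Work in a relatively compact chart of $\mathcal U$. Write the distributional derivative of $c$ as $\theta\nu$, where $\nu$ is a finite measure and the linear map $\theta$ has norm one $\nu$-almost everywhere. Let $T_k$ be the vector field with $T_ku_j=u_k\times u_j$, and put $\theta_k=\theta(T_k)\in\mathbb R^3$.

Choose smooth support functions $W^{(n)}$ converging uniformly to $W$ on the sphere, and put $y_j^{(n)}=W^{(n)}(u_j)u_j$. The gradients $\nabla W^{(n)}$ converge boundedly to $\nabla W$ wherever the latter exists. By (5.5), $c\cdot dy_j^{(n)}\to d\phi_j$ in $L^1$. Taking exterior derivatives gives

$$\bigl(\theta_k\cdot T_ly_j^{(n)}-\theta_l\cdot T_ky_j^{(n)}\bigr)\,\nu\to0 \tag{5.6}$$

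as distributions, for all $j,k,l$.

Along a subsequence, $\nabla W^{(n)}(u_j)$ converges weak-star in $L^\infty(\nu)$, to a limit that we again call $g_j$. The relations $\nabla W^{(n)}(u_j)\cdot v\le W^{(n)}(v)$ and $\nabla W^{(n)}(u_j)\cdot u_j=W^{(n)}(u_j)$ pass to the limit. So $g_j\in K-K$ and $g_j\cdot u_j=W_j$, that is, $g_j\in F(u_j)-F(-u_j)$, $\nu$-almost everywhere. In particular (5.2) holds for these $g_j$.

We have $T_jy_j^{(n)}=0$. For distinct $j,k,l$, the weak-star limit of $T_ky_j^{(n)}$ is $\pm P_{jl}$, with the sign of the permutation $(k,j,l)$. Thus (5.6) yields, $\nu$-almost everywhere and for distinct $j,k,l$,

$$\theta_j\cdot P_{jl}=0,\qquad \theta_k\cdot P_{jk}+\theta_l\cdot P_{jl}=0 .$$

The first equations give $\theta_j=\mu_j(W_ju_j-g_{jk}u_k-g_{jl}u_l)$ for scalars $\mu_j$. The others then become

$$\begin{pmatrix}0&\Delta_{12}&\Delta_{13}\\ \Delta_{12}&0&\Delta_{23}\\ \Delta_{13}&\Delta_{23}&0\end{pmatrix}\begin{pmatrix}\mu_1\\ \mu_2\\ \mu_3\end{pmatrix}=0 .$$

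The determinant is $2\Delta_{12}\Delta_{13}\Delta_{23}>0$. Hence $\theta=0$ $\nu$-almost everywhere, which forces $\nu=0$. Since $\mathcal U$ is connected, $c$ is constant almost everywhere.

*Step 4: conclusion.* Move the origin to $c$. Then $h(u_j)=\lambda_j>0$ for almost every frame, and (5.3) says that the Lipschitz function $\sum_jh(u_j)^2$ has zero derivative almost everywhere. It therefore has the same value on all orthonormal frames.

Gleason (1957) proved that a nonnegative function on the unit sphere of $\mathbb R^3$, with constant sum over orthonormal frames, is the restriction of a quadratic form. So $h$ is the square root of a quadratic form, and $K$ is an ellipsoid. ∎

### 5.4. Proof of Theorem 2

Take $\mathbf\Sigma=\mathbf I$. Assume (i), and use the notation of Section 5.1. A grounded solution gives $\|a\|^2=\sum_jh(u_j)^2=\operatorname{tr}\mathbf V$, which is Monge's theorem. A strict solution gives $\|a\|^2>\operatorname{tr}\mathbf V$. This proves (iii).

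Assume (iii). By (P1), each baseline with a grounded solution is critical. There is only one critical baseline on each ray, so (ii) holds.

Assume (ii). By Brouwer's theorem, a continuous map with surjective derivative at a point has an image with nonempty interior. Lemma 1 therefore applies to almost every frame. Limits of contact points are contact points, so $K$ has property (C), and Lemma 3 gives (i). ∎

### 5.5. Proof of Theorem 3

The sets and maps below are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts (van den Dries and Miller (1996)). A definable set of positive measure has interior points, and one of dimension zero is finite. Definable families of nonempty sets have definable selections, and definable maps on open sets are $C^2$ on a dense open subset. For a definable map on a set of dimension at most $m$, the points with fibres of dimension at least $k$ form a set of dimension at most $m-k$.

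Note also that

$$m(u,v)\equiv h(v)-x(u)\cdot v>0\quad\text{for linearly independent }u,v. \tag{5.7}$$

Otherwise $h$ would be linear on an arc, and hence on a great circle, giving $K$ zero width.

*Part (a).* Take $\mathbf\Sigma=\mathbf I$, and let $Z\subset O(p)$ be the analytic set on which the derivative of $\Phi$ is not surjective. It is invariant under permutations of the frame, so if it had an interior point it would contain both components of $O(p)$. Lemmas 1 and 3 would then make $K$ an ellipsoid. Hence $\dim Z\le p(p-1)/2-1$.

All values of $\Phi$ are feasible, and a critical baseline is not interior to the feasible set. By (P2), the solutions at the critical baseline in direction $e$ thus lie in the fibre over $e$ of the map $\Phi/\|\Phi\|$ on $Z$. The directions with fibres of dimension at least $d_p$ form a set of dimension at most $p(p-1)/2-1-d_p=p-2$, which has measure zero on the sphere.

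*Part (b).* Use $\mathbf G=\mathbf\Sigma^{-1}$ as parameter, and suppose that uniqueness fails on a set of pairs $(\mathbf G,e)$ of positive measure. That set contains a nonempty open set $\mathcal O$ on which $t$ is $C^2$ and a solution $u(\mathbf G,e)$ at the critical baseline can be chosen in a $C^2$ manner.

Fix $(\mathbf G_0,e)\in\mathcal O$ and keep $e$ fixed. Let the symmetric matrix $\mathbf M=\mathbf M(\mathbf G)$ be the gradient of $t$ with respect to $\mathbf G$. Put $f(v)=h(v)/(e\cdot v)$ for $e\cdot v>0$.

Let $v$ be *any* solution for $\mathbf G$ at the critical baseline $a=t(\mathbf G)e$. By (P2), $f(v_j)=t(\mathbf G)$ for all $j$, and so $\nabla f(v_j)=\{x(v_j)-a\}/(e\cdot v_j)$. For $w$ near $v$ we have $t(\sum_jw_jw_j^{\mathrm T})\le\max_jf(w_j)$, with equality at $v$. Hence

$$2\sum_j\delta_j\cdot\mathbf Mv_j\le\max_j\nabla f(v_j)\cdot\delta_j\qquad\text{for all }\delta_1,\dots,\delta_p .$$

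A linear function bounded by a maximum of finitely many linear functions is a convex combination of them. Thus

$$\mathbf Mv_j=\lambda_j\{x(v_j)-a\}, \tag{5.8}$$

with $\lambda_j\ge0$ not all zero. Symmetry of $\mathbf M$ gives $\lambda_jm(v_j,v_k)=\lambda_km(v_k,v_j)$. By (5.7), every $\lambda_j$ is positive, $a\notin K$ and $\mathbf M\ne0$. So every solution consists of vectors in $\Gamma(\mathbf M,a)$.

Now let $a=t(\mathbf G_0)e$. Near $\mathbf G_0$, the level set $\mathcal H=\{\mathbf G:t(\mathbf G)=t(\mathbf G_0)\}$ is a hypersurface with normal $\mathbf M(\mathbf G)$. For $\mathbf G\in\mathcal H$ and $s$ near $\mathbf 1=(1,\dots,1)$, put

$$\Psi(\mathbf G,s)=\sum_js_j\,u_j(\mathbf G)u_j(\mathbf G)^{\mathrm T}.$$

By (5.8), $u_j\cdot\mathbf Mu_j=0$. Also $du_j\cdot\mathbf Mu_j=0$ along $\mathcal H$, because $f(u_j)$ is constant there. The range of the derivative of $\Psi$ at $(\mathbf G,s)$ is therefore orthogonal to $\mathbf M(\mathbf G)$. Since $\Psi(\mathbf G,\mathbf 1)=\mathbf G$, the rank equals $\dim\mathcal H$ near $(\mathbf G_0,\mathbf 1)$.

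By the constant rank theorem, the local image of $\Psi$ is a hypersurface. It contains $\mathcal H$ near $\mathbf G_0$, so the two coincide there. Consequently, for $s$ near $\mathbf 1$, the matrix $\mathbf G_s=\Psi(\mathbf G_0,s)$ has critical baseline $a$, and $\mathbf M(\mathbf G_s)$ is a positive multiple of $\mathbf M(\mathbf G_0)$. All solutions for all such $\mathbf G_s$ thus use vectors from the single cone $\Gamma(\mathbf M(\mathbf G_0),a)$.

Suppose that this cone has finitely many rays. The only rank-one matrices in the span of the $u_j(\mathbf G_0)u_j(\mathbf G_0)^{\mathrm T}$ are multiples of these $p$ matrices. Any other choice of $p$ independent rays therefore gives a different $p$-dimensional span. For almost every $s$, the matrix $\mathbf G_s$ lies in none of these finitely many other spans, and its solution is unique. This contradicts $(\mathbf G_s,e)\in\mathcal O$.

Hence $K$ has quadric contact from $t(\mathbf G,e)e$ for every $(\mathbf G,e)\in\mathcal O$. As $\mathbf M\ne0$, these points form an open set. ∎

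### 5.6. Proof of Theorem 4

Part (a) is Theorem 3(a) with $d_3=1$. For (b), suppose that $K$ has quadric contact from every $a$ in a nonempty open set $\mathcal V$.

For $a\in\mathcal V$, the unit vectors with $h(v)=a\cdot v$ form the boundary of a spherically convex region. This closed curve is connected, and it is analytic because $x(v)-a$ is nonzero and orthogonal to $v$. For some $\mathbf M$, the analytic function $\mathbf Mv\times\{x(v)-a\}$ has infinitely many zeros on the curve, so it vanishes identically there. Thus $\mathbf Mv=\lambda(v)\{x(v)-a\}$ on the curve, with $\lambda$ somewhere positive.

Symmetry of $\mathbf M$ gives $\lambda(u)m(u,v)=\lambda(v)m(v,u)$. By (5.7), $\lambda$ is everywhere positive, and (5.1) follows for any three points of the curve.

So (5.1) holds for every linearly independent triple of unit vectors whose support planes meet in $\mathcal V$. These triples form a nonempty open set, and by analyticity (5.1) holds for all triples. Lemma 3 makes $K$ an ellipsoid, contrary to assumption. The first alternative of Theorem 3(b) therefore holds. ∎
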